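\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Question}[Theorem]{Question}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the extended small-ball theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelson's extension of the small-ball method turns a stable lower bound for individual functions into an almost isometric lower bound that holds uniformly in a class, on most blocks of a sample.

We give a short proof of both parts of his theorem, using no results beyond symmetrization and contraction. One elementary induction replaces both Talagrand's concentration inequality and the Sudakov minoration for Bernoulli processes. The proof gives explicit constants and shows that the assumption on differences of class members can be dropped.
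\end{abstract}

\section{Introduction}

The subject of this note is the following question from \cite{Men21}.

\begin{Question} \label{qu:main}
Consider a class $H \subset L_2(\mu)$ and independent points $X_1,\dots,X_N$ with law $\mu$. Let $N=mn$ and split $\{1,\dots,N\}$ into blocks $I_1,\dots,I_n$ of size $m$. Given $0<\xi,\eta<1$, for which $r$ is it likely that each $h \in H$ of norm at least $r$ satisfies
\begin{equation} \label{eq:goal}
\frac{1}{m}\sum_{i \in I_j} h^2(X_i) \geq (1-\xi)\|h\|_{L_2}^2
\end{equation}
on at least $(1-\eta)n$ blocks?
\end{Question}

The small-ball method \cite{KM15,Men15} deals with one block and with a small constant in place of $1-\xi$. The need for a majority of blocks comes from tournament procedures \cite{LM20}. Mendelson \cite{Men21} answered Question \ref{qu:main} using the next notion, which has since been applied to random matrices and stochastic optimization \cite{BM22}.

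\begin{Definition}
A \emph{stable lower bound} with parameters $(\xi,\ell,k)$ holds for $h$ if
$$
Pr\Bigl( \min_{|J| \leq \ell} \ \frac{1}{m}\sum_{i \in \{1,\dots,m\} \setminus J} h^2(X_i) < (1-\xi)\|h\|_{L_2}^2 \Bigr) \leq 2e^{-k}.
$$
\end{Definition}

His theorem has two parts. The first assumes that there is a small $L_2$ net, and controls the passage from the net to the class by applying Talagrand's concentration inequality to two empirical processes. The second produces the net from a bound on a Bernoulli average. That step uses the Sudakov minoration for Bernoulli processes, sharp moment estimates for Bernoulli sums, and a further stable lower bound, assumed for differences of class members.

We keep the net argument of \cite{Men21}, including its truncation level and its binomial estimate, and simplify the rest in three ways.
\begin{description}
\item{$\bullet$} One empirical process is enough. The truncated square $\min\{t^2,1\}$, which defines the first of the two processes in \cite{Men21}, also counts the large coordinates.
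\item{$\bullet$} The net only has to approximate the class in the truncated square. For such nets no assumption on differences is required, and no moment estimates.
\item{$\bullet$} The required concentration and the size of the net both follow from a comparison inequality, Lemma \ref{lem:comparison}, whose proof is an induction using Jensen's inequality.
\end{description}

The ingredients have a history. The concentration estimate \eqref{eq:poisson} is a known property of self-bounding functions \cite{BLM00}, and the induction is in the spirit of the tensorization arguments of Maurey \cite{Mau91} and Talagrand \cite{Tal95}. Lemma \ref{lem:packing} is a version, for a random sample, of Talagrand's minoration for Bernoulli processes, and truncated distances are basic in his theory (see \cite{Tal21}). We prove it by estimating a Shtarkov integral, that is, the integral of a maximum of densities. Our upper bound on that integral is an analogue for Laplace noise of the McMullen--Vitale bound on the Wills functional (see \cite{Vit96,Mou23}) and of Augeri's inequality on the discrete cube \cite[Proposition 2.4]{Aug19}. Minoration through estimation in additive noise appears in \cite{PZ26} and, closest to our setting, in the work of Liu and Zadik \cite{LZ26}, who relate Bernoulli averages to $\ell_1$ estimation in Cauchy noise with the truncated square as the loss.

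\vskip0.3cm

It remains to fix notation. We write $D$ and $S$ for the unit ball and sphere of $L_2(\mu)$, and ${\cal M}(F,\rho D)$ for the size of a maximal $\rho$-separated subset of $F$ in $L_2(\mu)$. The point $X$ has law $\mu$, and $\eps,\eps_1,\dots,\eps_N$ are independent random signs, independent of everything else. Put
$$
W(F)=\E \sup_{f \in F} \sum_{i=1}^N \eps_i f(X_i).
$$
Then $W(F-f)=W(F)$ for a fixed $f$, and $W(F-F)=2W(F)$. We make the usual measurability convention that suprema may be taken over countable subclasses.

Symmetrization followed by contraction (see \cite{LT91}, or \cite[Lemmas 26.2 and 26.9]{SB14} for the versions without absolute values) gives the one inequality that we quote. Let $\zeta_1,\dots,\zeta_N$ be iid and independent of the sample, and let $\phi(z,t)$ be $L$-Lipschitz in $t$ with $\phi(z,0)=0$. Then
\begin{equation} \label{eq:sc}
\E \sup_{f \in F} \sum_{i=1}^N \bigl( \phi(\zeta_i,f(X_i))-\E\phi(\zeta_i,f(X_i)) \bigr) \leq 2L\, W(F).
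\end{equation}

\section{Beyond the $L_2$ distance}

A stable lower bound tolerates two kinds of perturbation: an arbitrary change in a few coordinates, and a small Euclidean change in the others. One function measures both.

\begin{Definition}
For $t \in \R$ and a function $u$, let
$$
\psi(t)=\min\{t^2,1\} \ \ \ {\rm and} \ \ \ \Psi(u)=N\,\E\psi(u(X)).
$$
\end{Definition}
Note that $\psi$ is $2$-Lipschitz and that $\Psi(u) \leq N\|u\|_{L_2}^2$.

\subsubsection*{Stability and truncation}

Given $\ell>0$ and $0<\xi<1$, set $R=4\sqrt{\ell}/\xi$. Call $y \in \R^m$ \emph{stable} if $\sum_{i \notin J} y_i^2 \geq (1-\xi/2)R^2$ whenever $|J| \leq \ell$.

\begin{Lemma} \label{lem:block}
If $y$ is stable and $\sum_{i=1}^m \psi(x_i-y_i) \leq \ell$, then $\|x\|_2^2 \geq (1-\xi)R^2$.
\end{Lemma}

\begin{proof}
Let $J=\{i : |x_i-y_i|>1\}$. Then $|J| \leq \ell$ and $\sum_{i \notin J}(x_i-y_i)^2 \leq \ell=(\xi R/4)^2$. By the triangle inequality on the coordinates outside $J$,
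$$
\|x\|_2 \geq \bigl(\sqrt{1-\xi/2}-\xi/4\bigr)R \geq \sqrt{1-\xi}\,R,
$$
since $\sqrt{b}-\sqrt{a} \geq (b-a)/2$ for $0 \leq a \leq b \leq 1$.
\end{proof}

\section{The main result}

\begin{Theorem} \label{thm:main}
Put $c_0=1/16$, $c_1=1/256$, $c_2=1/32$ and $c_3=1/640$. Let $H \subset L_2(\mu)$ be star-shaped around $0$, let $0<\eta,\xi<1$ and $r,\ell>0$, and write $H_r=H \cap rD$. Assume that
\begin{description}
\item{$(1)$} $k \geq \max\{4,2\log(4/\eta)\}$, and a stable lower bound with parameters $(\xi/2,\ell,k)$ holds for each $h \in H \cap rS$.
\end{description}
Assume also either the two conditions
\begin{description}
\item{$(2)$} $\log {\cal M}(H \cap rS, c_0\sqrt{\eta}\xi r D) \leq \eta nk/16$,
\item{$(3)$} $\E \sup_{u \in (H_r-H_r) \cap c_0\sqrt{\eta}\xi r D} \bigl|\frac{1}{N}\sum_{i=1}^N \eps_i u(X_i)\bigr| \leq c_1 \eta \xi r \sqrt{\ell/m}$,
\end{description}
or the single condition
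\begin{description}
\item{$(4)$} $\E \sup_{u \in H_r} \bigl|\frac{1}{N}\sum_{i=1}^N \eps_i u(X_i)\bigr| \leq c_3 \eta \xi r \sqrt{\min\{\ell,k\}/m}$.
\end{description}
Then, with probability at least $1-2\exp(-c_2\eta n\min\{\ell,k\})$, every $h \in H$ with $\|h\|_{L_2} \geq r$ satisfies \eqref{eq:goal} on at least $(1-\eta)n$ blocks.
\end{Theorem}

\begin{Remark}
As $n=N/m$, this contains both parts of \cite[Theorem 3.1]{Men21}. There, Condition $(4)$ is accompanied by a Condition $(5)$: a stable lower bound with parameters $(1/2,\ell,k)$ for $h_1-h_2$, whenever $h_1,h_2 \in H \cap rS$ are at distance at least $c_0\sqrt{\eta}\xi r$. Theorem \ref{thm:main} shows that this condition is unnecessary.
\end{Remark}

\section{Proof of Theorem \ref{thm:main}}

We first show that the conclusion holds whenever the class has a suitable net, and then construct the net under each set of assumptions. Both steps use the following way of bounding an exponential moment by an expectation, one summand at a time.

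For a finite set $T$ and $a \in \R^T$ let $M(a)=\max_{t \in T} a_t$.

\begin{Lemma} \label{lem:comparison}
Let $U$ and $V$ be integrable random vectors in $\R^T$ such that
\begin{equation} \label{eq:one-step}
\E e^{M(a+U)} \leq 1+\E M(a+V) \ \ \ \mbox{whenever } M(a)=0.
\end{equation}
If $U_i$ and $V_i$ are independent copies of $U$ and $V$, then for every $a \in \R^T$ and $N \geq 0$,
$$
\log \E \exp M\Bigl(a+\sum_{i=1}^N U_i\Bigr) \leq \E M\Bigl(a+\sum_{i=1}^N V_i\Bigr).
$$
\end{Lemma}

\begin{proof}
Let $\Phi(a)=\log \E e^{M(a+U)}$. By \eqref{eq:one-step}, $\Phi(a) \leq \E M(a+V)$ when $M(a)=0$. The same then holds for all $a$, because adding a constant to every coordinate of $a$ adds it to both sides.

The claim is trivial for $N=0$. Assume it for $N-1$ and let $b=a+\sum_{i<N}V_i$. By the induction hypothesis at the point $a+U_N$, and then by Jensen's inequality,
\begin{align*}
\E \exp M\Bigl(a+\sum_{i=1}^N U_i\Bigr) & \leq \E_{U_N} \exp \E_b M(b+U_N) \\
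& \leq e^{\E\Phi(b)} \, \E_b \E_{U_N} e^{M(b+U_N)-\Phi(b)} = e^{\E \Phi(b)}.
\end{align*}
Finally, $\E\Phi(b) \leq \E M(b+V_N)$.
\end{proof}

The first application controls the oscillation around a net.

\begin{Lemma} \label{lem:osc}
Let $G \subset L_2(\mu)$ and $Z=\sup_{u \in G}\sum_{i=1}^N \psi(u(X_i))$. Then
\begin{equation} \label{eq:poisson}
\log \E e^Z \leq 2\,\E Z,
\end{equation}
and $\E Z \leq \sup_{u \in G}\Psi(u)+4W(G)$.
\end{Lemma}

\begin{proof}
The bound on $\E Z$ follows from \eqref{eq:sc} with $\phi(z,t)=\psi(t)$. For \eqref{eq:poisson} we may take $G$ finite, by monotone convergence. Let $U=(\psi(u(X)))_{u \in G}$. If $M(a)=0$ then $0 \leq M(a+U) \leq 1$, and $2a \leq a$ coordinatewise. Since $e^s \leq 1+2s$ on $[0,1]$,
$$
e^{M(a+U)} \leq 1+M(2a+2U) \leq 1+M(a+2U).
$$
Now apply Lemma \ref{lem:comparison} with $V=2U$.
\end{proof}

Because $H$ is star-shaped and \eqref{eq:goal} is homogeneous, only $H \cap rS$ has to be considered, and we may assume that it is nonempty. Rescale it by setting
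$$
A=\frac{\xi r}{4}\sqrt{\frac{m}{\ell}} \ \ \ {\rm and} \ \ \ F=A^{-1}(H \cap rS).
$$
Every $f \in F$ has $m\|f\|_{L_2}^2=R^2$. Thus \eqref{eq:goal} reads $\sum_{i \in I_j} f^2(X_i) \geq (1-\xi)R^2$, and Condition $(1)$ says that each vector $(f(X_i))_{i \in I_j}$ is stable with probability at least $1-2e^{-k}$.

\begin{Lemma} \label{lem:net}
Assume Condition $(1)$. Suppose that there are a set $F' \subset F$ and a map $\pi:F \to F'$ for which, with $G=\{f-\pi f : f \in F\}$,
\begin{equation} \label{eq:net}
|F'| \leq 2e^{\eta nk/16} \ \ \ {\rm and} \ \ \ \sup_{u \in G}\Psi(u)+4W(G) \leq \frac{\eta n \ell}{8}.
\end{equation}
Then the conclusion of Theorem \ref{thm:main} holds.
\end{Lemma}

\begin{proof}
For $g \in F'$ let $B_g$ be the number of blocks on which $(g(X_i))_{i \in I_j}$ is not stable. The blocks are independent and $e^{-k/2} \leq \eta/4$, so
$$
\E e^{kB_g/2} \leq (1+2e^{-k/2})^n \leq e^{\eta n/2}.
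$$
By Markov's inequality and since $k \geq 4$,
$$
Pr(B_g \geq \eta n/2) \leq e^{\eta n/2-\eta nk/4} \leq e^{-\eta nk/8}.
$$
Also, Lemma \ref{lem:osc} gives $\E e^Z \leq e^{\eta n\ell/4}$, and hence $Pr(Z \geq \eta n\ell/2) \leq e^{-\eta n\ell/4}$. Therefore the event
$$
\max_{g \in F'} B_g<\frac{\eta n}{2} \ \ \ {\rm and} \ \ \ Z<\frac{\eta n \ell}{2}
$$
fails with probability $p \leq 2e^{-\eta nk/16}+e^{-\eta n\ell/4} \leq 3e^{-\eta n\min\{\ell,k\}/16}$. In particular, $p \leq \sqrt{p} \leq 2e^{-\eta n\min\{\ell,k\}/32}$.

On that event, take any $f \in F$. There are fewer than $\eta n/2$ blocks on which $\pi f$ is not stable, and fewer than $\eta n/2$ on which $\sum_{i \in I_j}\psi((f-\pi f)(X_i))>\ell$. On every other block Lemma \ref{lem:block} gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}, part I]
Assume $(2)$ and $(3)$, and let $\rho=c_0\sqrt{\eta}\xi r$. A maximal separated set is a net, so by $(2)$ there are $F' \subset F$ with $|F'| \leq e^{\eta nk/16}$ and $\pi:F \to F'$ such that $G \subset A^{-1}((H_r-H_r) \cap \rho D)$. Hence, using $(3)$,
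$$
\sup_{u \in G}\Psi(u) \leq \frac{N\rho^2}{A^2}=16c_0^2\eta n\ell, \qquad
4W(G) \leq \frac{4N}{A}\,c_1\eta\xi r\sqrt{\frac{\ell}{m}}=16c_1\eta n\ell.
$$
Both bounds equal $\eta n\ell/16$, which gives \eqref{eq:net}.
\end{proof}

Under Condition $(4)$ the net comes from a packing estimate. The idea is that well-separated functions can be told apart after their values are perturbed by noise, while Lemma \ref{lem:comparison} limits the number of functions that can be told apart.

\begin{Lemma} \label{lem:packing}
Let $w>0$ and let $T \subset L_2(\mu)$ be finite with $W(T) \leq w$. If $\Psi(f-g)>12w$ for all distinct $f,g \in T$, then $|T| \leq 2e^w$.
\end{Lemma}

\begin{proof}
Let $\zeta,\zeta_1,\dots,\zeta_N$ have density $e^{-|z|}/2$ and be independent of each other and of everything else. The sample $(X_i,f(X_i)+\zeta_i)_{i=1}^N$ has density
$$
p_f(x,y)=2^{-N}\exp\Bigl(-\sum_{i=1}^N|y_i-f(x_i)|\Bigr)
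$$
with respect to the product of $\mu^N$ and Lebesgue measure. At that sample, the ratio $p_g/p_f$ equals $e^{\Lambda(g-f)}$, where
$$
\Lambda(u)=\sum_{i=1}^N \bigl(|\zeta_i|-|\zeta_i-u(X_i)|\bigr).
$$
We shall prove that
\begin{equation} \label{eq:two-sides}
\frac{|T|}{2} \leq \int \max_{f \in T} p_f \leq e^w.
\end{equation}

\noindent\emph{The lower bound.} For $t \in \R$,
$$
\E|\zeta-t|-\E|\zeta|=|t|+e^{-|t|}-1 \geq \psi(t)/3,
$$
because the middle expression increases with $|t|$ and is at least $t^2/2-|t|^3/6$. Fix $f \in T$. It follows that $\E\Lambda(g-f)<-4w$ for every other $g \in T$. The variable
$$
Y=\max_{g \in T}\bigl(\Lambda(g-f)-\E\Lambda(g-f)\bigr)
$$
is nonnegative (take $g=f$), and $\E Y \leq 2W(T-f) \leq 2w$ by \eqref{eq:sc} with $\phi(z,t)=|z|-|z-t|$. So with probability at least $1/2$ we have $Y \leq 4w$, and then $\Lambda(g-f)<0$ for all $g \neq f$. In other words, $p_f$ has integral at least $1/2$ over the set on which it strictly exceeds every other $p_g$. These sets are disjoint, and summing over $f$ gives the lower bound.

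\vskip0.2cm
\noindent\emph{The upper bound.} Let $U=(|\zeta|-|\zeta-f(X)|)_{f \in T}$ and $V=(\eps f(X))_{f \in T}$. To verify \eqref{eq:one-step}, let $M(a)=0$, condition on $X$ and put
$$
\alpha=\max_{f \in T}(a_f+f(X)), \qquad \beta=\max_{f \in T}(a_f-f(X)).
$$
Then $\alpha+\beta \geq 2M(a)=0$, and $a_f-|z-f(X)| \leq \min\{0,\alpha-z,\beta+z\}$ for all $f$ and $z$. Integrating over $[-\beta,\alpha]$ and over the two remaining half-lines,
$$
\E_\zeta e^{M(a+U)} \leq \frac{1}{2}\int_{\R} e^{\min\{0,\alpha-z,\beta+z\}}\,dz
=1+\frac{\alpha+\beta}{2}=1+\E_\eps M(a+V).
$$
Averaging over $X$ gives \eqref{eq:one-step}. By Lemma \ref{lem:comparison},
$$
\int \max_{f \in T}p_f=\int p_0 \max_{f \in T}\frac{p_f}{p_0}=\E\exp\max_{f \in T}\Lambda(f) \leq e^{W(T)} \leq e^w,
$$
which completes the proof of \eqref{eq:two-sides}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}, part II]
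Assume $(4)$. Replacing $\ell$ by $\min\{\ell,k\}$ preserves $(1)$ and changes neither $(4)$ nor the conclusion, so we may assume from the outset that $\ell \leq k$. Then
$$
W(F) \leq \frac{N}{A}\,c_3\eta\xi r\sqrt{\frac{\ell}{m}}=\frac{\eta n\ell}{160}=:w.
$$
Select elements of $F$ one at a time, for as long as possible, subject to $\Psi(f-g)>12w$ for any two of them. By Lemma \ref{lem:packing} the selection stops at a set $F'$ with $|F'| \leq 2e^w \leq 2e^{\eta nk/16}$. By maximality, for each $f \in F$ there is $\pi f \in F'$ with $\Psi(f-\pi f) \leq 12w$. Since $W(G) \leq W(F-F) \leq 2w$,
$$
\sup_{u \in G}\Psi(u)+4W(G) \leq 20w=\frac{\eta n\ell}{8}.
$$
Thus \eqref{eq:net} holds, and Lemma \ref{lem:net} applies.
\end{proof}

\end{document}
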